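# A sharp Lipschitz threshold for the complexity of a descent three-term derivative-free method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free projection methods for monotone equations are widely applied in sparse signal recovery. For the descent three-term method of Ibrahim, Kumam, Abubakar and Abubakar, the fourth powers of the trial step lengths are known to be summable. We determine how far this can be improved. For unconstrained monotone $L$-Lipschitz equations in dimension $n\ge4$, the worst-case number of iterations needed to reach residual $\epsilon$ is $\Theta(\epsilon^{-2})$ if $L\le L_*$ and $\Theta(\epsilon^{-4})$ if $L>L_*$. The threshold $L_*$ is explicit and is determined by the three-term direction. If $L>L_*$ and the relaxation parameter lies in $[1,2)$, slow convergence is also typical in the sense of Baire: for a generic operator, the trial step lengths are not $p$-summable for any $p<4$.

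*2020 Mathematics Subject Classification.* 65K10, 47H05, 90C60.

*Key words and phrases.* Monotone equations, conjugate gradient method, projection method, lower bound, Baire category.

## 1. Introduction

A sparse vector is often recovered from few noisy measurements by $\ell_1$-regularized least squares. When the unknown is split into its positive and negative parts, the optimality conditions take the form $\min\{z,Gz+c\}=0$ [9]. This observation has prompted many derivative-free methods for
$$F(z)=0,\qquad z\in\Omega, \tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous and $\Omega$ is closed and convex. Most of them follow Solodov and Svaiter [8]. A line search from the iterate $z^k$ gives a trial point $u^k$, and $z^k$ is moved towards the hyperplane through $u^k$ with normal $F(u^k)$.

Ibrahim, Kumam, Abubakar and Abubakar [4] combined this scheme with Andrei's three-term direction [1] and with a line search weighted by $\|F(u^k)\|$, as in Li and Li [6]. For the resulting method, called DSTT, they proved
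$$\sum_k\|z^k-u^k\|^4<\infty,\qquad \liminf_{k\to\infty}\|F(z^k)\|=0. \tag{1.2}$$
The same fourth power appears in later work such as [3].

One might suspect that the fourth power is an artifact of the proof, because related methods satisfy second-power estimates. Kimiaei, Shabani and Breuß [5] obtained complexity $O(\epsilon^{-2})$ for safeguarded directions, including directions of Andrei's type, with an unweighted line search. Yoon et al. [10, Theorem 3.4] obtained the same order for the direction $-F(z^k)$ when $\|F(u^k)-F(z^k)\|\le A\|F(z^k)\|$. They need $A\le1$ for the trial points and $A<1$ for the iterates. The standard lower bounds for extragradient-type methods come from slow rotations and are also of order $\epsilon^{-2}$ [2].

In this paper we show that the correct power depends on the Lipschitz constant $L$. Let $\sigma$ be the initial steplength of DSTT and $r$ its secant shift. Define $L_*$ by
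$$\sigma L_*\,h(\sigma L_*)=1,\qquad h(t)=1+\frac{\sigma}{1+t+\sigma r}+\Big(\frac{t+\sigma r}{1+t+\sigma r}\Big)^2. \tag{1.3}$$
For $\Omega=\mathbb R^n$ and $n\ge4$ we prove the following.

- If $L\le L_*$, the worst-case complexity is $\Theta(\epsilon^{-2})$. For $L<L_*$, the power 4 in (1.2) can be replaced by 2.
- If $L>L_*$, the worst-case complexity is $\Theta(\epsilon^{-4})$, although the method may stop at either $z^k$ or $u^k$.
- If $L>L_*$ and the relaxation parameter lies in $[1,2)$, then for a Baire-generic operator the power 4 cannot be lowered at all.

These lower bounds concern DSTT and not the problem class, for which anchored methods need only $O(\epsilon^{-1})$ evaluations [11]. Our examples are general monotone operators and do not come from $\ell_1$ problems.

Section 2 recalls the algorithm and puts its direction in matrix form. Section 3 contains the upper bounds, and Section 4 the examples. All norms are Euclidean, and $\mathbb B(z,R)$ denotes a closed ball. We identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product.

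## 2. Preliminaries and algorithm

**Algorithm 2.1** (DSTT [4]).

**Initialization.** Choose $z^0\in\Omega$, $\sigma,r>0$, $\gamma,\rho\in(0,1)$, $\kappa\in(0,2)$ and $\epsilon\ge0$. Set $k=0$.

**Step 0.** Stop if $\|F(z^k)\|\le\epsilon$. Put $d^0=-F(z^0)$. For $k\ge1$, put $s=u^{k-1}-z^{k-1}$, $y=F(u^{k-1})-F(z^{k-1})+rs$, $w=y+d^{k-1}$ and
$$d^k=-F(z^k)-\delta s-\eta y,\quad \eta=\frac{\langle s,F(z^k)\rangle}{\langle w,s\rangle},\quad \delta=\Big(1+\frac{\|y\|^2}{\langle w,s\rangle}\Big)\eta-\frac{\langle y,F(z^k)\rangle}{\langle w,s\rangle}. \tag{2.4}$$

**Step 1.** Let $\alpha_k$ be the largest of $\sigma,\sigma\gamma,\sigma\gamma^2,\dots$ for which $u^k=z^k+\alpha_kd^k$ satisfies
$$-\langle F(u^k),d^k\rangle\ge\rho\alpha_k\|F(u^k)\|\|d^k\|^2. \tag{2.5}$$

**Step 2.** Stop if $u^k\in\Omega$ and $\|F(u^k)\|\le\epsilon$. Otherwise put
$$z^{k+1}=P_\Omega[z^k-\kappa\mu_kF(u^k)],\qquad \mu_k=\frac{\langle F(u^k),z^k-u^k\rangle}{\|F(u^k)\|^2}.$$

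**Step 3.** Increase $k$ by one and return to Step 0.

In [4], the coefficient of $d^{k-1}$ in $w$ is $1+\max\{0,-\langle d^{k-1},y\rangle/\|d^{k-1}\|^2\}$, which equals 1 for monotone $F$. The undefined factor $\theta^k$ in [4, (2.17)] is read as 1, in agreement with [4, (2.12)].

We abbreviate
$$f^k=F(z^k),\qquad g^k=F(u^k),\qquad v^k=z^k-u^k,\qquad S_k=\langle g^k,v^k\rangle/\|g^k\|.$$
For $g^k\ne0$, the test (2.5) reads $S_k\ge\rho\|v^k\|^2$.

When $\Omega=\mathbb R^n$, the algorithm commutes with isometries. It also has a *scaling property*: for $s>0$, its run on $sF(\cdot/s)$ from $sz^0$ is $s$ times its run on $F$ from $z^0$ with $\rho,\epsilon$ replaced by $s\rho,\epsilon/s$.

Let $h_\alpha$ be the function $h$ of (1.3) with $\alpha$ in place of $\sigma$. It increases with $\alpha$. The function $t(h(t)-1)$ is increasing on $[0,\infty)$, so $(th(t))'\ge1$. Hence $\ell h(\ell)=1$ has a unique root $\ell\in(0,1)$, and $L_*=\ell/\sigma$.

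The two parameter sets in [4], $(\sigma,r)=(1,10)$ and $(0.05,10)$, give $L_*\approx0.52$ and $L_*\approx15.0$. Both use $\kappa=1$.

**Lemma 2.1.** *Let $F$ be monotone and $L$-Lipschitz, and put $B=2+\sigma+2\sigma^2L^2$. Let $e=-d^k/\|d^k\|$ and write*
$$f^k-g^k=\|d^k\|(t_ke+q_ke'),$$
*where $q_k\ge0$ and $e'$ is a unit vector orthogonal to $e$. Put*
$$\beta=\frac{q_k}{1+t_k+\alpha_kr},\qquad \Lambda_k=h_{\alpha_k}(t_k)+2\beta^2.$$
*Then $t_k\ge0$, $t_k^2+q_k^2\le\sigma^2L^2$, $\Lambda_k\le B$, and $d^{k+1}=-H_kf^{k+1}$ with*
$$H_k=I+(\Lambda_k-\beta^2-1)ee^T+\beta(e'e^T-ee'^T). \tag{2.6}$$
*Moreover, $H_k^{-1}=\Lambda_k^{-1}I+Q_k+K_k$, where $0\preceq Q_k\preceq I$ and $K_k$ is skew-symmetric with $\|K_k\|\le q_k$. In particular, for all $k$,*
$$\|f^k\|\le\|d^k\|\le B\|f^k\|,\qquad -\langle f^k,d^k\rangle\ge\|d^k\|^2/B. \tag{2.7}$$

*Proof.* The bounds on $t_k,q_k,\Lambda_k$ follow from monotonicity and Lipschitz continuity. In the formula for $d^{k+1}$ we have
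$$s=-\alpha_k\|d^k\|e,\quad y=-\|d^k\|\big((t_k+\alpha_kr)e+q_ke'\big),\quad \langle w,s\rangle=\alpha_k\|d^k\|^2(1+t_k+\alpha_kr).$$
Substitution in (2.4) gives (2.6). On $\{e,e'\}^\perp$ the matrix $H_k$ is the identity. In the basis $e,e'$,
$$H_k=\begin{pmatrix}\Lambda_k-\beta^2&-\beta\\ \beta&1\end{pmatrix},\qquad H_k^{-1}=\frac1{\Lambda_k}\begin{pmatrix}1&\beta\\-\beta&\Lambda_k-\beta^2\end{pmatrix}.$$
Since $\Lambda_k-\beta^2\ge1$, the decomposition follows. The symmetric parts of $H_k$ and $H_k^{-1}$ dominate $I$ and $I/B$, respectively, which gives (2.7). □

## 3. Convergence analysis

In this section we assume the following conditions.

1. Problem (1.1) has a solution $z^*$ with $\|z^0-z^*\|\le R$.
2. $F$ is $L$-Lipschitz on $\mathbb R^n$.
3. $F$ is monotone on $\mathbb R^n$.

Sums are taken over completed iterations. We use the standard estimate
$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\kappa(2-\kappa)S_k^2 \tag{3.8}$$
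from the proof of [4, Lemma 3.3]. It follows by expanding the square and using $\langle g^k,u^k-z^*\rangle\ge0$. In particular, $\|f^k\|\le LR$. Also $\|z^{k+1}-z^k\|\le2S_k\le2\|v^k\|$.

**Lemma 3.1.** *With $c_0=\min\{\sigma,\gamma/(4BL)\}$, we have*
$$\|v^k\|\ge\min\{c_0\|f^k\|,\ \gamma/(2B\rho)\}.$$
*Hence $\alpha_k\ge\underline\alpha$ for some $\underline\alpha>0$ depending only on $L$, $R$ and $\sigma,\gamma,\rho$.*

*Proof.* If $\alpha_k=\sigma$, use (2.7). Otherwise a trial step of length $s=\|v^k\|/\gamma$ was rejected. By (2.7) and Lipschitz continuity,
$$\|f^k\|/B-Ls<\rho s(\|f^k\|+Ls).$$
If $\rho s\le1/(2B)$, this gives $\|f^k\|<4BLs$. The last assertion follows from $\|d^k\|\le B\|f^k\|\le BLR$. □

Below the threshold a single projection step can still be very short. The next lemma shows that the memory of the direction prevents this from persisting.

**Lemma 3.2.** *If $L\le L_*$, then*
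$$\sum_k\|g^k\|^2+(L_*-L)\sum_k\|f^k\|^2\le C,$$
*where $C$ depends only on $L$, $R$ and $\sigma,r,\gamma,\rho,\kappa$.*

*Proof.* Put $\Delta_k=\ell-t_k\ge\sigma(L_*-L)$. Then $q_k^2\le\ell^2-t_k^2\le2\ell\Delta_k$. Since $t_k(h(t_k)-1)\le\ell(h(\ell)-1)=1-\ell$,
$$t_k\Lambda_k\le t_k+1-\ell+\frac{4t_k}{(1+t_k)^2}\,\ell\Delta_k\le1-(1-\ell)\Delta_k.$$
Dividing by $\Lambda_k\le B$ gives
$$\Lambda_k^{-1}\ge\ell-\theta\Delta_k,\qquad \theta:=1-(1-\ell)/B\in(1/2,1). \tag{3.9}$$

Let $e,e'$ belong to iteration $k$, and put $\pi_k=\langle g^k,e\rangle/\|d^k\|$. By (2.5), monotonicity and (2.7), $0\le\pi_k\le1$. For $k\ge1$,
$$g^k/\|d^k\|=H_{k-1}^{-1}e-t_ke-q_ke'. \tag{3.10}$$
Taking the inner product with $e$ and using (3.9), we obtain
$$\pi_k\ge\Delta_k-\theta\Delta_{k-1}+\langle Q_{k-1}e,e\rangle.$$

Define $E_0=1$ and $E_k=\theta E_{k-1}+\pi_k$. Then $\Delta_0\le E_0$, and by induction
$$\Delta_k+\langle Q_{k-1}e,e\rangle\le E_k\le1/(1-\theta)\qquad(k\ge1).$$
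We have $\|Q_{k-1}e\|^2\le\langle Q_{k-1}e,e\rangle$ and $E_{k-1}\le2E_k$. Splitting (3.10) along $e$ and $e^\perp$ therefore gives
$$\|g^k\|/\|d^k\|\le\pi_k+\|Q_{k-1}e\|+q_{k-1}+q_k\le6\sqrt{E_k}.$$
Put $X_k=\sqrt{E_k}\,\|f^k\|$. Since also $\|g^0\|\le2\|f^0\|$, we have for all $k\ge0$
$$\|g^k\|\le6BX_k,\qquad \sigma(L_*-L)\|f^k\|^2\le X_k^2. \tag{3.11}$$

Next, $\|f^k\|\le\|f^{k-1}\|+2LS_{k-1}$, and
$$\pi_k\|f^k\|^2\le\pi_k\|d^k\|^2=S_k\|g^k\|/\alpha_k\le CS_kX_k.$$
The definition of $E_k$ now yields $X_k^2\le\theta(X_{k-1}+CS_{k-1})^2+CS_kX_k$. Hence
$$X_k\le\sqrt\theta\,X_{k-1}+C(S_{k-1}+S_k).$$
By (3.8), $\sum S_k^2\le R^2/(\kappa(2-\kappa))$. Minkowski's inequality then bounds $\sum X_k^2$, and (3.11) completes the proof. □

**Theorem 3.1.** *Suppose that conditions 1–3 hold.*

*(i) For $0<\epsilon'\le\gamma/(2B\rho c_0)$, the number of completed iterations with $\|f^k\|>\epsilon'$ is at most*
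$$\frac{R^2}{\kappa(2-\kappa)\rho^2(c_0\epsilon')^4}.$$
*For an infinite run, $\min_{j\le k}\|f^j\|=o(k^{-1/4})$.*

*(ii) If $L\le L_*$ and $\Omega=\mathbb R^n$, the algorithm stops within $C\epsilon^{-2}$ iterations, with $C$ as in Lemma 3.2.*

*(iii) If $L<L_*$, then $\sum_k\|z^k-u^k\|^2<\infty$.*

*Proof.* Combine (3.8), the inequality $S_k\ge\rho\|v^k\|^2$ and Lemma 3.1. This gives the count in (i). It also gives $\sum\|f^k\|^4<\infty$, and hence the rate. Parts (ii) and (iii) follow from Lemma 3.2 and $\|v^k\|\le\sigma B\|f^k\|$. □

## 4. Examples of slow convergence

From now on $\Omega=\mathbb R^n$, $n\ge4$ and $\lambda=L_*$. Fix $z^0$ and $R>0$. Let $\mathcal M$ be the set of monotone $L$-Lipschitz maps of $\mathbb R^n$ that have a zero in $\mathbb B(z^0,R)$. Except in Theorem 4.1, we assume $L>\lambda$ and run the algorithm with tolerance zero.

### 4.1. The worst case for a given tolerance

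The example acts on $\mathbb C^2$. In the second coordinate it is a rotation field on a large disc, and it grows with slope $\lambda$ just outside. The iterate stays outside the disc while the trial point falls inside. Thus $g^k$ is almost orthogonal to $v^k$, and the projection step is tiny. A much slower rotation in the first coordinate keeps the iterate from entering the disc.

If $\alpha_k=\sigma$, then (2.4) says that $-\sigma d^{k+1}=\mathcal D(f^{k+1},v^k,f^k-g^k)$, where
$$\mathcal D(f,v,y)=\sigma(f+av+by),\qquad b=\frac{\langle v,f\rangle}W,\qquad a=\Big(1+\frac{\|y+rv\|^2}W\Big)b-\frac{\langle y,f\rangle}W,$$
and $W=\langle y,v\rangle+(r+1/\sigma)\|v\|^2$. This map is smooth where $W>0$. It satisfies $\mathcal D(cf,cv,cy)=c\mathcal D(f,v,y)$ for complex $c\ne0$. By (2.6) and the definition of $\ell$, for real $s$,
$$\mathcal D(s\lambda v,v,\lambda v)=sv,\quad\text{with } a=sa_*,\ b=sb_*, \tag{4.12}$$
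where
$$b_*=\frac{\ell}{1+\ell+\sigma r}\in(0,\tfrac12),\qquad \sigma a_*=1-\ell(1+b_*)\in(-\tfrac12,1).$$

**Lemma 4.1.** *Regard $\mathcal D$ as a function of three complex numbers. Its real derivative in $v$ at $(\lambda,1,\lambda)$ has norm less than 1. There is a smooth function $\mathcal A$ near $0\in\mathbb C$ with*
$$\mathcal A(0)=\lambda,\qquad \mathcal D(\mathcal A(w),1,\mathcal A(w)-w)=1.$$

*Proof.* For real $v>0$ we have $\mathcal D(\lambda,v,\lambda)=\ell h(\ell/v)$. At $v=1+is$, the coefficients $a,b$ are even in $s$. Hence
$$\partial_v\mathcal D=\operatorname{diag}(-\ell^2h'(\ell),\ \sigma a_*).$$
From $(th)'>0$ we get $\ell^2h'(\ell)>-1$. Also $h'(t)\le2(t+\sigma r)/(1+t+\sigma r)^3\le1/2$. This proves the first claim.

Differentiating $\mathcal D(\lambda c,c,\lambda c)=c$ at $c=1$ shows that $A\mapsto\mathcal D(A,1,A)$ has derivative $(I-\partial_v\mathcal D)/\lambda$ at $\lambda$. This derivative is invertible, so the implicit function theorem applies. □

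**The profile.** Put $T=5/(1-\ell)$, and choose $\tau_*\in(0,1)$ with $\lambda/(1-\tau_*)<L$. Let $\phi$ be continuous, zero on $(-\infty,\tau_*]$, affine on $[\tau_*,1]$, and equal to $\lambda\tau$ on $[1,T]$. We continue it as follows.

- If $\kappa\le1$, keep $\phi(\tau)=\lambda\tau$, and put $T_0=T/(1-\kappa\ell)$ and $\phi_0=\lambda T_0$.
- If $\kappa>1$, put $\phi_0=\lambda T/[(1-\ell)(1-(\kappa-1)\ell)]$ and $T_0=T+\kappa\sigma\phi_0$. Give $\phi$ slope $(1-\ell)\lambda$ on $[T,T_0-\sigma\phi_0]$, and slope $\lambda$ afterwards.

In both cases,
$$\phi(T_0)=\phi_0,\quad T_0-\kappa\sigma\phi_0=T,\quad T_0-\sigma\phi_0\ge5,\quad \phi(T_0-\sigma\phi_0)=(1-\ell)\phi_0. \tag{4.13}$$

Put $p_*=\sigma/(1-\sigma a_*)$. Since $\sigma/\ell=(1+b_*)p_*<2p_*$, we can fix $p_->0$ with
$$[\sigma/2,\ \sigma/\ell]\subset(p_-,\ 2p_*-p_-). \tag{4.14}$$
Set $M=48/(\kappa p_-)$.

**The operator.** Take a small $\nu>0$, and let
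$$\Gamma=\nu^{-3},\qquad 0<\xi\le\nu^4,\qquad x_0\ge2\Gamma,\qquad \omega=\sqrt{M\nu^3\xi}\,/x_0.$$
In Lemmas 4.2–4.4, the constants $c,C,c_1,c_2$ and those in $O(\cdot)$ depend only on $\sigma,r,\kappa,L$. The number $\nu$ is fixed sufficiently small in terms of the same data. In particular, all estimates are uniform in $\xi$ and $x_0$. Note that $\omega=O(\nu^6)$.

With $\chi(\tau)=\min\{1,\max\{0,\tau-3\}\}$, define on $[2,T+1]$
$$J=\xi+\frac{\nu^2\chi\phi}\lambda,\qquad V_*=\frac\phi\lambda+iJ,\qquad A=V_*\,\mathcal A\Big(\frac{i\nu^6(\Gamma+\tau-V_*)}{V_*}\Big). \tag{4.15}$$
The argument of $\mathcal A$ and its Lipschitz constant in $\tau$ are $O(\nu^3)$. Therefore
$$A(\tau)=\phi(\tau)\big(1+i\nu^2\chi(\tau)\big)+i\nu^6(\Gamma+\tau)+\mathcal E(\tau), \tag{4.16}$$
where $\mathcal E$ and its Lipschitz constant are $O(\nu^3)$. Extend $\mathcal E$ continuously so that it is affine on $[1,2]$ and on $[T+1,T+2]$ and vanishes outside $[1,T+2]$. Then (4.16) defines $A$ for all $\tau\ge-\Gamma$. Finally, put
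$$F(x,\zeta)=\Big(i\omega x,\ A(|\zeta|-\Gamma)\frac{\zeta}{|\zeta|}\Big). \tag{4.17}$$
For $|\zeta|\le\Gamma+\tau_*$ the second component is $i\nu^6\zeta$. In particular, $F(0)=0$.

**Lemma 4.2.** *The map (4.17) is monotone and $L$-Lipschitz.*

*Proof.* Only the second component needs checking. Write $A=A_1+iA_2$. Off finitely many circles, the Jacobian in the polar frame is
$$\begin{pmatrix}A_1'&-A_2/|\zeta|\\ A_2'&A_1/|\zeta|\end{pmatrix}.$$
For $\tau<1$, its symmetric part is $\operatorname{diag}(\phi',\phi/|\zeta|)\succeq0$. For $\tau>1$, we have $A_1'\ge c$ and $A_1/|\zeta|\ge c\nu^3$, and the off-diagonal entries are $O(\nu^2)$. The symmetric part then has determinant at least $c^2\nu^3-O(\nu^4)>0$. The norm of the Jacobian is at most $\lambda/(1-\tau_*)+O(\nu^2)<L$. □

At any iteration, write
$$z^k=\big(x,(\Gamma+\tau)\mathbf n\big),\qquad -\sigma d^k=(i\omega px,\ V\mathbf n),\qquad |\mathbf n|=1.$$
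We call the iteration *trapped* if
$$2\le\tau\le T+\nu,\qquad |V-V_*(\tau)|\le J(\tau)/2,\qquad |p-p_*|\le p_*-p_-. \tag{4.18}$$
A superscript $+$ will refer to the next iteration.

**Lemma 4.3.** *There is $c_1>0$ with the following property. Suppose that $\rho\le c_1\xi$, that iteration $k$ is trapped, and that $x_0/2\le|x|\le2x_0$. Then $\alpha_k=\sigma$, both $\|f^k\|$ and $\|g^k\|$ are at least $\nu^3/2$, iteration $k+1$ is trapped, and*
$$|x|^2-|x^+|^2\le C\xi S_k. \tag{4.19}$$

*Proof.* We omit $k$ and write $J=J(\tau)$. Thus $\xi\le J=O(\nu^2)$.

*The line search.* Since $\tau-V=O(\nu)$, the second coordinate of the first trial point $u$ has modulus at most $\Gamma+\tau_*$. Hence
$$g=(g_1,g_2)=\big(i\omega(1-i\omega p)x,\ i\nu^6(\Gamma+\tau-V)\mathbf n\big).$$
Both $\|g\|$ and $|g_2|$ equal $\nu^3(1+O(\nu))$, while $\|f\|\ge\lambda$. Because $\langle g,u\rangle=0$, we have $\langle g,v\rangle=\langle g,z\rangle=P_1+P_2$, where
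$$P_1=\omega^2|x|^2\operatorname{Re}p\in\Big[\frac{12}{\kappa}\nu^3\xi,\ C\nu^3\xi\Big],\qquad P_2=\nu^6(\Gamma+\tau)\operatorname{Im}V\in\Big[\frac{\nu^3J}2,\ 3\nu^3J\Big].$$
Thus $J/4\le S\le CJ$. As $\|v\|\le C$, the first trial point is accepted for a suitable $c_1$.

*The first coordinate.* We have $|x|^2-|x^+|^2\le2\kappa\mu P_1$ and $\mu=S/\|g\|$, which gives (4.19). Since $\mu=O(\nu^{-1})$, we also have $x^+/x=1+O(\nu^5)$.

*The condition on $\tau$.* We have
$$|\zeta^+|^2-|\zeta|^2=\kappa\mu\big(\kappa\mu|g_2|^2-2P_2\big),\qquad \tfrac12(P_1+P_2)\le\mu|g_2|^2\le P_1+P_2.$$
The first expression has modulus at most $4S^2$, and $|\zeta^+-\zeta|\le2S$. Consequently
$$|\tau^+-\tau|+|\mathbf n^+-\mathbf n|=O(\nu^3J). \tag{4.20}$$
If $\tau\le3$, then $J=\xi$ and $\kappa P_1/2\ge2P_2$, so $\tau^+\ge\tau$. If $\tau\ge4$, then $J\ge4\nu^2$ and $\kappa P_1\le(2-\kappa)P_2$, so $\tau^+\le\tau$. Together with (4.20), this gives $2\le\tau^+\le T+\nu$.

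*The condition on $V$.* The first coordinates of $f^+$, $v$ and $f-g$ are $O(\omega x_0)$. They contribute $O(\nu^3\xi)$ to the inner products that define $a$ and $b$. By (4.20),
$$V^+=\Psi(V)+O(\nu^3J),\qquad \Psi(V):=\mathcal D\big(A(\tau),\,V,\,A(\tau)-i\nu^6(\Gamma+\tau-V)\big).$$
Definition (4.15) makes $V_*(\tau)$ a fixed point of $\Psi$. On the disc $|V-V_*(\tau)|\le J/2$, the arguments of $\mathcal D$ are within $O(\nu^2)$ of $(\phi(\tau)/\lambda)(\lambda,1,\lambda)$. By homogeneity and Lemma 4.1, $\|D\Psi\|\le\vartheta<1$ on this disc, with $\vartheta$ independent of $\nu$. Using (4.20) again,
$$|V^+-V_*(\tau^+)|\le\big(\vartheta/2+O(\nu^3)\big)J(\tau)\le J(\tau^+)/2.$$

*The condition on $p$.* The first coordinate of $\mathcal D$ gives
$$p^+=\sigma\big(1+(a+i\omega b)\,p\,x/x^+\big). \tag{4.21}$$
Here $a=a_*+O(\nu^2)$, so $p^+-p_*=\sigma a_*(p-p_*)+O(\nu^2)$. Since $|\sigma a_*|<1$, the last condition in (4.18) persists. □

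**Lemma 4.4.** *Let $\rho\le c_1\xi$.*

*(i) A trapped iteration with $0.9x_0\le|x|\le1.1x_0$ begins a string of at least $c_2x_0^2/\xi^2$ iterations to which Lemma 4.3 applies.*

*(ii) If the algorithm starts at $(x_0,\Gamma+T_0)$, then $\alpha_0=\sigma$, both residuals of iteration 0 exceed $\nu^3/2$, and iteration 1 satisfies the hypothesis of (i).*

*Proof.* (i) At the given iteration $\|z\|\le2x_0$. By (3.8), this bound persists and $\sum S_k^2\le Cx_0^2$. Thus Lemma 4.3 applies until $|x|<x_0/2$. If this takes $N$ iterations, then (4.19) and the Cauchy–Schwarz inequality give
$$x_0^2/2\le C\xi\sum S_k\le C\xi\sqrt N\,x_0.$$

(ii) Let $\mathbf m=(0,1+i\nu^2)$. For $|x|\le2x_0$ and bounded $w$ with $\operatorname{Re}w\ge9/2$, formula (4.16) gives
$$F(x,\Gamma+w)=\phi(\operatorname{Re}w)\,\mathbf m+O(\nu^3).$$
By (4.13), up to errors $O(\nu^3)$, the first trial has
$$f^0=\phi_0\mathbf m,\qquad v^0=\sigma\phi_0\mathbf m,\qquad g^0=(1-\ell)\phi_0\mathbf m.$$
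It is accepted because $\rho=O(\nu^4)$, and $\mu_0g^0=v^0+O(\nu^3)$. At iteration 1 we therefore have $x=x_0(1+O(\nu^6))$, $\tau=T+O(\nu^3)$ and $f^1=\lambda T\mathbf m+O(\nu^3)$.

Apply (4.12) with $s=\lambda T/(\ell\phi_0)\in(0,1/\ell)$. It gives $V=V_*(\tau)+O(\nu^3)$, whereas $J(\tau)\ge4\nu^2$. Since $p=\sigma$ at iteration 0, formula (4.21) gives
$$p=\sigma(1+s\sigma a_*)+O(\nu^3)$$
at iteration 1. The main term lies between $\sigma$ and $\sigma(1/\ell-b_*)$, so (4.14) completes the proof. □

**Theorem 4.1.** *Let $\Omega=\mathbb R^n$, $n\ge4$ and $L>0$. Let $N(\epsilon)$ be the supremum over $F\in\mathcal M$ of the number of iterations completed by Algorithm 2.1. If $L\le L_*$, then $N(\epsilon)=\Theta(\epsilon^{-2})$ as $\epsilon\to0$. If $L>L_*$, then for all sufficiently small $\epsilon$,*
$$c\,\frac{R^2}{\rho^2\epsilon^4}\le N(\epsilon)\le C\,\frac{R^2}{\rho^2\epsilon^4},$$
*where $c,C>0$ depend only on $L,\sigma,r,\gamma,\kappa$.*

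*Proof.* The upper bounds are in Theorem 3.1. For the lower bounds we may translate the examples and extend them by zero in the unused coordinates.

Let $L>L_*$. Put
$$s=4\epsilon/\nu^3,\qquad \xi=s\rho/c_1,\qquad x_0=R/(2s),\qquad F_\epsilon=sF(\cdot/s), \tag{4.22}$$
with $F$ from (4.17). These values are admissible for small $\epsilon$. Start at $s(x_0,\Gamma+T_0)$, which has norm at most $R$. By the scaling property and Lemma 4.4, both residuals are at least $2\epsilon$ during at least
$$\frac{c_2x_0^2}{\xi^2}=\frac{c_1^2c_2R^2}{4\rho^2s^4}$$
iterations.

For $L\le L_*$ we use the usual rotation example. Take $F(z)=i\omega z$ on $\mathbb C$, with $\omega=8\epsilon/R$ and $|z^0|=R$. Equality holds in (3.8), and $S_k\le|v^k|\le\sigma B\omega|z^k|$. Hence, for small $\epsilon$, we have $|z^k|\ge R/2$ and $|u^k|\ge R/4$ as long as $k\le3/(2\sigma B\omega)^2$. Both residuals are then at least $2\epsilon$. □

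### 4.2. Slow convergence for a single operator

The operator in (4.22) depends on $\epsilon$, so it does not yet rule out an improvement of (1.2). We now insert copies of it into the runs of other operators. Category arguments are classical in the study of iterative methods [7]. The additional task here is to steer the run, together with its memory, into the trap.

Give $\mathcal M$ the topology of locally uniform convergence. By the Arzelà–Ascoli theorem, it is a compact metrizable space. Call $F\in\mathcal M$ *regular* if it is strongly monotone, has Lipschitz constant less than $L$, and has its zero in the interior of $\mathbb B(z^0,R)$.

Regular maps are dense. Indeed, let $z^*\in\mathbb B(z^0,R)$ be a zero of $F$, and consider $(1-s)F+s\lambda(\cdot-z^0)$ for small $s>0$. By monotonicity, its zero $z_s$ satisfies
$$\|z_s-z^0\|^2+\|z_s-z^*\|^2\le R^2,$$
and $z_s=z^*$ is possible only if $z_s=z^0$.

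**Lemma 4.5.** *Let $F_1,F_2$ be Lipschitz maps with $\|F_1(z)-F_2(z)\|\le C_0\|z\|$ for $R_1\le\|z\|\le R_2$. There is a Lipschitz pointwise convex combination of them that equals $F_1$ on $\mathbb B(0,R_1)$ and $F_2$ outside $\mathbb B(0,R_2)$. Almost everywhere on the annulus, its Jacobian is within $C_0/\log(R_2/R_1)$ of a convex combination of $DF_1$ and $DF_2$.*

*Proof.* On the annulus, give $F_2$ the weight $\log(\|z\|/R_1)/\log(R_2/R_1)$ and apply the product rule. □

We call this operation *gluing*. Lipschitz and monotonicity constants of a Lipschitz map are determined by its Jacobian almost everywhere. Hence gluing over a wide enough annulus preserves strong monotonicity and strict Lipschitz bounds.

With tolerance zero, a run ends exactly when it evaluates $F$ at a zero, since such a point passes (2.5).

**Lemma 4.6.** *Let $\kappa\in[1,2)$ and $\varepsilon_0>0$. The regular maps whose run has the following property for some $k$ are dense in $\mathcal M$.*

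*(a) If $\kappa>1$: $F(z^{k+1})=0$.*

*(b) If $\kappa=1$: $F(u^k)=0$, $\alpha_k=\sigma$, $\rho\|v^k\|<1$ and $\|f^k-\lambda v^k\|<\varepsilon_0\|v^k\|$.*

*Proof.* We start with a regular map and make finitely many modifications, each arbitrarily small in the uniform norm. Put $t_\circ=1/(12B)<\ell$, $\lambda_\circ=t_\circ/\sigma$ and $h_\circ=h(t_\circ)$.

*Step 1: an infinite run and a linear map near the zero.* By gluing, we may assume that $F=\lambda_\circ(\cdot-z^*)$ on a ball $\mathcal B=\mathbb B(z^*,4\varrho)$. Consider perturbations of $F$ that are small in both the uniform and the Lipschitz norm. By strong monotonicity, Theorem 3.1(i) and Lemma 3.1, there is a number $N_0$, common to all of them, such that a run lasting $N_0$ evaluations has produced an iterate within $\varrho$ of the zero.

Suppose that one of the first $N_0$ evaluation points is the zero. It differs from all earlier evaluation points. Add a small smooth bump that is nonzero there and vanishes at the earlier points. The run then lasts at least one evaluation longer. After at most $N_0$ such changes, none of the first $N_0$ evaluation points is the zero.

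Move the origin to the new zero, which we may assume is within $\varrho$ of $z^*$. Glue in $\lambda_\circ z$ within a ball that contains none of those $N_0$ points. We can do this so that the map is regular and is $3\lambda_\circ$-Lipschitz on $\mathcal B$.

All later iterates lie in $\mathbb B(0,\varrho)$. By (2.7), they satisfy
$$\|\sigma d^k\|\le\|z^k\|/4,\qquad \|z^{k+1}-z^k\|\le\|z^k\|/2. \tag{4.23}$$
So the run never evaluates $F$ at 0. By Theorem 3.1(i) and (3.8), $z^k\to0$.

*Step 2: the run approaches a ray.* For large $k$, only the map $\lambda_\circ z$ is evaluated. At the first trial point, the left side of (2.5) is at least $(1/B-t_\circ)\|d^k\|^2$, and the right side is $o(\|d^k\|^2)$. Thus eventually $\alpha_k=\sigma$, $t_k=t_\circ$ and $q_k=0$.

Let $\theta_k<\pi/2$ be the angle between $z^k$ and $v^k$. We have
$$z^{k+1}=(1-\mu')z^k+\mu'v^k,\qquad \mu'=\kappa S_k/\|u^k\|\in[0,2/3].$$
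So $z^{k+1}$ makes an angle at most $\theta_k$ with $z^k$, and an angle $\theta'\le\theta_k$ with $v^k$. By (2.6),
$$\tan\theta_{k+1}=\frac{(h_\circ-1)\tan\theta'}{h_\circ+\tan^2\theta'}\le(1-1/h_\circ)\tan\theta_k.$$
The angles are therefore summable. Hence, for some unit vector $e$,
$$(z^k,v^k)/\|z^k\|\to(e,\ t_\circ h_\circ e). \tag{4.24}$$

*Step 3: a scalar model.* Consider an increasing function $\varphi$ on $\mathbb R$, and let $t_j/\sigma$ be its mean slope on $[w_j-v_j,w_j]$. With $\rho=0$, as long as the function values are positive, the algorithm reads
$$v_j=\sigma h(t_{j-1})\varphi(w_j),\qquad w_{j+1}=w_j-\kappa v_j.$$
Start with $w_0=1$ and $t_{-1}=t_\circ$. Keep $\varphi(w)=\lambda_\circ w$ down to the first iterate that is at most $1/2$. Since $\kappa\ge1$, we can then define $\varphi$ on one interval $[w_{j+1},w_j]$ at a time.

Giving $\varphi$ the slope $t_j/\sigma$ on $[w_j-v_j,w_j]$ yields
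$$\varphi(w_j-v_j)=\big(1-t_jh(t_{j-1})\big)\varphi(w_j).$$
If this value is positive, give $\varphi$ a small positive slope on $[w_{j+1},w_j-v_j]$ so that $\varphi(w_{j+1})>0$. We have $th(t)<1$ on $[0,\ell)$. By uniform continuity, finitely many small increments take $t_j$ from $t_\circ$ to any chosen $t'\in(t_\circ,\ell)$ while all values stay positive.

On the next interval $[w_{j+1},w_j]$, use the slope $1/(\kappa\sigma h(t'))$. Then $\varphi(w_{j+1})=0$. We choose $t'$ so close to $\ell$ that this slope is less than $L$ and within $\varepsilon_0/2$ of $\lambda/\kappa$. Below $w_{j+1}$, use the slope $\lambda_\circ$.

*Step 4: insertion of the model.* The map
$$z\mapsto\lambda_\circ z+\big(\varphi(\langle z,e\rangle)-\lambda_\circ\langle z,e\rangle\big)e$$
is strongly monotone, has Lipschitz constant less than $L$, and differs from $\lambda_\circ z$ by a bounded amount. Keep it on a ball that contains the model run in its interior, and glue it to $\lambda_\circ z$ outside. The resulting map $\Phi$ differs from $\lambda_\circ z$ only in a set $\{\|z\|<\bar R,\ \langle z,e\rangle<1/2\}$.

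For large $k$, put $c=\|z^k\|$ and replace $F$ near 0 by $c\Phi(\cdot/c)$. By (4.23) and (4.24), every earlier evaluation point in $\mathbb B(0,\bar Rc)$ satisfies $\langle z,e\rangle\ge0.7c$. So the run up to $z^k$ and $d^k$ is unchanged.

Divide the subsequent run by $c$. Its line search constant is $c\rho\to0$, and the model has $\langle g,v\rangle>0$ until it reaches its zero. By (4.24) and continuity, these finitely many steps converge to those of the model as $k\to\infty$.

In particular, at the evaluation point corresponding to the zero of the model, the value of $\Phi$ tends to 0. In the scaled variables, this point stays a fixed distance away from all earlier evaluation points. Subtract a bump supported away from those points so that the value becomes exactly 0. The Lipschitz constant of the bump tends to 0. For large $k$, the resulting map is regular and satisfies (a) or (b). □

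Let $m_k(F)$ be the smallest of the numbers $\|F(z^j)\|$ and $\|F(u^j)\|$ with $j<k$. If the run ends before completing $k$ iterations, then $m_k(F)=0$.

**Theorem 4.2.** *Let $\Omega=\mathbb R^n$, $n\ge4$, $L>L_*$ and $\kappa\in[1,2)$. Let $\psi_k>0$ be any sequence tending to 0. For all $F$ in a residual subset of $\mathcal M$, the run from $z^0$ with tolerance zero is infinite and*
$$m_k(F)>\psi_kk^{-1/4}\quad\text{for infinitely many }k. \tag{4.25}$$
*In particular, for all $F$ in a residual subset of $\mathcal M$,*
$$\sum_k\|z^k-u^k\|^p=\infty\quad\text{for every }0<p<4.$$

*Proof.* Let $\mathcal U_j$ be the set of maps for which the inequality in (4.25) holds for some $k\ge j$. By Baire's theorem, it suffices to show that each $\mathcal U_j$ has dense interior.

Carry out the construction of Subsection 4.1 with $L'=(L+L_*)/2$ in place of $L$. This fixes $\nu$. Take a map $F$ and an index $k$ from Lemma 4.6 with $\varepsilon_0=\nu^3$, and move the origin to the zero of $F$.

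*Inserting the example.* Choose $R_2$ so small that $\mathbb B(0,R_2)$ lies in $\mathbb B(z^0,R)$ and contains no evaluation point other than 0. Choose $m>0$, no larger than the monotonicity modulus of $F$, with $\max\{L',\operatorname{Lip}F\}+3m\le L$. Put $R_1=R_2\exp(-3L/m)/6$. These choices do not depend on $\epsilon$.

For small $\epsilon$, let $F_\epsilon$ be given by (4.22), with $R_1$ in place of $R$. Put
$$\tilde F(z)=UF_\epsilon(U^Tz+\bar z),$$
where the orthogonal matrix $U$ and the point $\bar z\in\mathbb B(0,R_1)$ are chosen below. Let $P$ be the projection onto $\mathbb B(0,3R_1)$, and put $F_1=\tilde F+2m(I-P)$.

For $\|z\|\ge6R_1$, the symmetric part of $DF_1$ dominates $mI$. Since $F_1$ has a zero in $\mathbb B(0,R_1)$, we also have $\|F_1(z)-F(z)\|\le3L\|z\|$ there. Glue $F_1$ to $F$ between the radii $6R_1$ and $R_2$. By Lemma 4.5, the resulting map $\hat F$ belongs to $\mathcal M$. It is uniformly within $3LR_2$ of $F$, and it equals $\tilde F$ on $\mathbb B(0,3R_1)$. Its run agrees with that of $F$ until the origin is evaluated.

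*The case $\kappa>1$.* Take $\bar z=s(x_0,\Gamma+T_0)$. Choose $U$ so that $\tilde F(0)$ is orthogonal to both $v^k$ and $f^k-g^k$. Then both memory coefficients in (2.4) vanish, and $d^{k+1}=-\tilde F(0)$. The algorithm thus restarts exactly as in Lemma 4.4(ii).

*The case $\kappa=1$.* Take $\bar z=s(x_0,\Gamma+T)$, so that $F_\epsilon(\bar z)=s(i\omega x_0,A(T))$. Let $e,e'$ be the vectors of Lemma 2.1 at iteration $k$. Choose $U$ to send the direction of $F_\epsilon(\bar z)$ to $e$, and the orthogonal direction of $(0,iA(T))$ to $e'$.

Now $g^k=\tilde F(0)$ is a positive multiple of $v^k$. The trial point is accepted because $\rho\|v^k\|<1$, and $z^{k+1}=u^k=0$. For small $\epsilon$ we have $t_k=\ell+O(\nu^3)$ and $q_k=O(\nu^3)$. By (2.6),
$$-\sigma d^{k+1}=\big(\lambda^{-1}+O(\nu^3)\big)g^k+O(\nu^3)\|g^k\|\,e',$$
where both error terms are real scalars. In the coordinates of (4.18), this means
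$$x=x_0,\qquad \tau=T,\qquad V=V_*(T)+O(\nu^3),\qquad p=\sigma/\ell+O(\nu^3).$$
By (4.14), iteration $k+1$ is trapped.

*Counting iterations.* In both cases, Lemma 4.4 applies to the continuation of the run on $\tilde F$. By (3.8), its iterates stay in $\mathbb B(0,2R_1)$. During the iterations counted in that lemma, each trial point is within $O(\epsilon)$ of its iterate. These are therefore also iterations on $\hat F$.

The finitely many earlier residuals are positive and independent of $\epsilon$. Hence, for small $\epsilon$, there is $N\ge c\epsilon^{-4}$ with $m_N(\hat F)>\epsilon$, where $c>0$ does not depend on $\epsilon$. For small enough $\epsilon$ we have $N\ge j$ and $\psi_N<c^{1/4}$. Thus $\hat F\in\mathcal U_j$.

*Reaching the interior.* Replace $\hat F$ by $z\mapsto t\hat F(z^0+(z-z^0)/t)$, with $t<1$ close to 1. This map lies in $\mathcal M$ and is close to $\hat F$. By the scaling property, the replacement amounts to changing $\rho$ to $t\rho$.

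In the first $N$ iterations, the finitely many rejections in (2.5) persist, and all acceptances become strict. These iterations then depend continuously on the operator, so the new map is an interior point of $\mathcal U_j$. Since $R_2$ can be arbitrarily small, (4.25) is proved.

Finally, take $\psi_k=1/\log(k+1)$. By Lemma 3.1 and (2.7),
$$\sum_{j<k}\|v^j\|^p\ge k\big(\underline\alpha\,m_k(F)\big)^p.$$
By (4.25), the right side is unbounded for every $p<4$. □

## Conclusion

For unconstrained monotone Lipschitz equations in dimension at least four, the worst-case complexity of DSTT jumps from $\epsilon^{-2}$ to $\epsilon^{-4}$ as $L$ passes the threshold (1.3). Below the threshold, the fourth-power estimate of [4] improves to a second-power estimate. Above it, for $\kappa\in[1,2)$, neither that estimate nor the rate $o(k^{-1/4})$ can be improved, even for a single operator.

The worst-case result holds for all $\kappa\in(0,2)$, but we have not proved the single-operator result for $\kappa<1$. The exact complexity on the special equations that arise from $\ell_1$ regularization is also left open.
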